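# The Limits of Stable Positive Semidefinite Model Averaging for Large Dynamic Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging avoids the curse of dimensionality by building a d × d conditional covariance matrix from regressions on a few of the p conditioning variables at a time. We determine how much of these regressions a positive semidefinite forecast can retain if the combination rule is continuous uniformly in d. For fixed p, in the worst case over classes of sparse, smooth and well-conditioned matrices, no such rule does better than a convex average. Any rule that does better, however nonlinear, magnifies some input errors by a factor of order at least log d. In particular, no stable positive semidefinite rule always reproduces the univariate regressions, even when given every regression on p − 1 variables. The obstruction disappears if the graph of non-negligible covariances has polynomial growth. In that case, for independent uniform conditioning variables, we construct a stable positive definite rule that reproduces all univariate regressions. With independent light-tailed observations and smooth entries, its output is estimated in operator norm at the univariate rate, up to a power of p.

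Keywords: dynamic covariance matrix, MAMAR, non-amenability, positive definiteness, uniform consistency.

## 1 Introduction

Mean-variance portfolio choice (Markowitz, 1952) needs a covariance forecast that reflects current information and gives no portfolio a negative variance. Let X be a d-vector of next-period returns and U a p-vector of conditioning variables. We take E(X | U) = 0, and write

$$\Sigma_0(u)=\mathsf E(XX^\top\mid U=u),\qquad C_T(u)=\mathsf E\{\Sigma_0(U)\mid U_T=u_T\},\quad T\subset\{1,\dots,p\}. \tag{1.1}$$

We abbreviate $C_{\{k\}}$ to $C_k$. The matrix $C_\emptyset$ is the unconditional covariance.

For p = 1, smoothing followed by thresholding estimates a sparse Σ₀ even when d is exponentially large (Chen and Leng, 2016). For larger p, fully nonparametric rates deteriorate with p (Yu et al., 2025), and the usual alternative is a parametric model (Kim and Zhang, 2025). Chen, Li and Linton (2017, 2019) take a third route, based on the model averaging marginal regression (MAMAR) of Li, Linton and Lu (2015). They combine the univariate regressions $C_k$ into a proxy for Σ₀ and estimate the proxy at a univariate rate. With independent conditioning variables their proxy is

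$$S(u)=\sum_{k=1}^pC_k(u)-(p-1)C_\emptyset. \tag{1.2}$$

Positive definiteness of the proxy is an assumption of their theory, condition (3.6) in the 2017 version. It does not follow from positive definiteness of Σ₀. If d = 1, U is uniform on [0,1]² and Σ₀(u) = (0.1 + u₁)(0.1 + u₂), then S(0,0) = −0.24.

This paper asks whether a better combination rule can remove that assumption. Its output should be positive semidefinite and agree with the regressions from which it was built. The rule should also be stable uniformly in d, so that consistency passes from the first stage to the second. Any two of these properties can be had. Formula (1.2) is stable and agrees with its inputs. The average $p^{-1}\sum_kC_k$ is stable and positive, but keeps only a fraction 1/p of each regression. Proposition 1 below gives positivity and agreement.

Our main result, Theorem 1, describes the trade-off exactly, for fixed p and any hierarchical family of input regressions. In the worst case over sparse, smooth and well-conditioned matrices, the fractions that a stable positive rule can retain are precisely those retained by convex averaging. For example, suppose that a stable positive rule uses regressions on at most r variables and never understates risk given any one variable. It must then overstate some unconditional risk by a factor arbitrarily close to p/r. This is a statement about worst-case first-stage errors, not a sampling lower bound for estimators that use the raw data in other ways.

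Theorem 2 gives a setting in which all three properties hold together. It assumes independent uniform conditioning variables and polynomial growth of the covariance graph. The latter covers banded and geometrically decaying matrices, with the assets in an unknown order. The new proxy is at least as close to Σ₀ in mean square as every MAMAR proxy.

Positive definite versions of a single sparse estimate are studied by Xue, Ma and Zou (2012) and Choi et al. (2019). Guillot and Rajaratnam (2012) and Damase and Pascoe (2026) give limits on positivity-preserving thresholding. Fitting prescribed marginals by convex optimisation goes back at least to Csiszár (1975), and has matrix versions in Peyré et al. (2019) and Lauritzen and Zwiernik (2026). None of these addresses our question.

The closest ideas come from other fields. The existence of a positive matrix function with given marginals is the joint measurability problem of quantum theory, where convex mixing and the constant 1/p are familiar (Heinosaari, Miyadera and Ziman, 2016). There the difficulty is that no such function may exist. Here one always exists, namely Σ₀, and the difficulty is to select one stably. In operator algebras, Haagerup (1985) and Kavruk (2012) show that positivity problems solvable among all bounded operators can be unsolvable within a subalgebra. Our trace argument rests on that phenomenon. The additions here are the exact trade-off, inputs of any order, sparse finite examples and the treatment of arbitrary rules.

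Section 2 defines combination rules and constructs the new one. Section 3 states the results and Section 4 concludes. Proofs are in the appendices. We write $\|\cdot\|_O$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the operator, Frobenius, nuclear and entrywise maximum norms. Also ⟨A,B⟩ = Tr(AB) for symmetric matrices, and A ⪰ B means that A − B is positive semidefinite. A matrix function is *additive* if it is a sum of symmetric matrix functions of one variable each.

## 2 Estimation methodology

### 2.1 Combination rules and convex averaging

Let $\mathcal F$ be a family of proper subsets of {1,…,p} that contains the singletons and is closed under taking subsets. A *rule* is any map Φ from the array $C=(C_T)_{T\in\mathcal F}$ to an integrable symmetric matrix function Y = Φ(C). It may depend on d and on the law of U.

Given $\theta\in[0,1]^{\mathcal F}$, the rule *retains* θ on a class if, for every Σ₀ in that class, almost surely

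$$Y(U)\succeq0,\qquad \mathsf EY(U)\preceq C_\emptyset,\qquad \mathsf E\{Y(U)\mid U_T\}\succeq\theta_TC_T(U)\quad(T\in\mathcal F). \tag{2.1}$$

Thus no fixed portfolio has its variance overstated on average. Given $U_T$, its average forecast is at least a fraction $\theta_T$ of its true variance.

For probability weights $(w_T)_{T\in\mathcal F}$, the convex average $\sum_Tw_TC_T$ retains $\theta_T=\sum_{T'\supset T}w_{T'}$, by iterated expectations. We therefore define

$$\Theta(\mathcal F)=\Big\{\theta\in\mathbb R^{\mathcal F}:\ \text{for some probability weights } w,\ \ \theta_T\le\sum_{T'\supset T}w_{T'}\ \text{ for all }T\in\mathcal F\Big\}. \tag{2.2}$$

### 2.2 A positive definite rule that reproduces the univariate regressions

In this subsection U is uniform on $[0,1]^p$. The input is any bounded additive function S, such as (1.2) or an estimate of it. The constants M ≥ 1, q and a are those of Assumption 3 below.

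STAGE 1 (a link function). For matrices of size at most b, put

$$\chi(x)=\min[\max\{x,1/(2M)\},2M],\qquad g(x)=(1-\epsilon)\chi(x)+\epsilon x,\qquad \epsilon=(864\,pM^6b)^{-1}.$$

Both functions act on symmetric matrices through their eigenvalues. Find the additive function A that solves

$$\mathsf E\{g(A(U))\mid U_k=x\}=\mathsf E\{S(U)\mid U_k=x\},\qquad 1\le k\le p,\ 0\le x\le1, \tag{2.3}$$

and define the correction Z(S) = g(A) − S. The link is a matrix variant of the truncated linear calibration of Deville and Särndal (1992).

STAGE 2 (localisation). Choose ν, b and the smallest positive integer R such that

$$(2\nu)^{1-q}=(32pM^2)^{-1},\qquad b=\lceil M(24pR/\nu)^a\rceil,\qquad R\ge64pM^3\log b. \tag{2.4}$$

Draw independently a level uniform on [ν, 2ν], a radius l uniform on {R + 1,…,2R}, and a uniform ordering of the assets. Join i and j when $\sup_u|S_{ij}(u)|$ exceeds the level. The *leader* of i is the first asset in the ordering within graph distance l of i. Assets with a common leader form a block. This partition is due to Calinescu, Karloff and Rabani (2005). With $S_B$ the principal submatrix on block B, set

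$$\Phi^\dagger(S)=S+\mathsf E_{\rm part}\Big[\bigoplus_BZ(S_B)\Big], \tag{2.5}$$

where the expectation is over the partition.

Given n observations, let $\tau=\{\log(dpn)/n\}^{2/5}$. Let $K_h$ be the kernel of the L² projection onto functions that are linear on each of 1/h equal subintervals of [0,1], with $h\asymp\tau^{1/2}$. Obtain $\widetilde C_k(x)$ by soft thresholding the entries of $n^{-1}\sum_tK_h(x,U_{tk})X_{t+1}X_{t+1}^\top$ at a sufficiently large constant multiple of τ. The estimator is

$$\widehat\Sigma=\Phi^\dagger(\widetilde S),\qquad \widetilde S(u)=\sum_k\widetilde C_k(u_k)-(p-1)\int_0^1\widet​C_1,\quad\text{where }\int_0^1\widet​C_1\text{ denotes }\int_0^1\widetilde C_1(x)\,dx. \tag{2.6}$$

## 3 Large sample theory

### 3.1 Technical assumptions

ASSUMPTION 1. The number p ≥ 2 is fixed, and U has a positive, twice continuously differentiable density f on $[0,1]^p$.

ASSUMPTION 2. U is uniform on $[0,1]^p$, and $M^{-1}I\preceq\Sigma_0(u)\preceq MI$ for all u.

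ASSUMPTION 3. Let $\bar\sigma_{ij}=\sup_u|\Sigma_{0,ij}(u)|$. For some 0 ≤ q < 1 and a > 0:

(i) $\max_i\sum_j\bar\sigma_{ij}^{\,q}\le M$, with 0⁰ = 0.

(ii) For 0 < x ≤ 1 and s ≥ 1, each ball of radius s in the graph $\{(i,j):\bar\sigma_{ij}\ge x\}$ has at most $M(s/x)^a$ vertices.

ASSUMPTION 4. The pairs $(X_{t+1},U_t)$, 1 ≤ t ≤ n, are independent copies of (X,U). For a constant M′, $\max_i\mathsf E\{\exp(X_i^2/M')\mid U\}\le2$, and the entries of each $C_k$ have second derivatives bounded by M′.

Assumption 1 is used only for Theorem 1 and Corollary 1. In the remaining results p may diverge. No assumption restricts the interactions among the conditioning variables in Σ₀.

Let $\mathcal S_d(M)$ consist of the Σ₀ with $M^{-1}I\preceq\Sigma_0(u)\preceq MI$, with at most M entries per row that are not identically zero, and with all first and second partial derivatives of the entries bounded by M. The *modulus* of a rule on this class is

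$$\omega(\delta)=\sup\ \max_{i,j}\mathsf E\,\big|\Phi(C)_{ij}(U)-\Phi(C')_{ij}(U)\big|. \tag{3.1}$$

The supremum is over $\Sigma_0,\Sigma_0'\in\mathcal S_d(M)$ whose regressions satisfy $\max_{T\in\mathcal F}\sup_u\|C_T(u)-C'_T(u)\|_O\le\delta$. A sequence of rules, one for each d, is *stable* if $\sup_d\omega(\delta)\to0$ as δ → 0. This is a weak demand. The inputs are uniformly close in operator norm, while the outputs need only be close entry by entry and on average.

### 3.2 Asymptotic properties

THEOREM 1. *Suppose that Assumption 1 holds, and let $\theta\in[0,1]^{\mathcal F}$.*

*(i) If $\theta\in\Theta(\mathcal F)$, a convex average retains θ on every $\mathcal S_d(M)$, with ω(δ) ≤ δ.*

*(ii) If $\theta\notin\Theta(\mathcal F)$, there are M, d₀ and c > 0, depending only on $(p,f,\mathcal F,\theta)$, such that for d ≥ d₀ every rule retaining θ on $\mathcal S_d(M)$ satisfies*

$$\omega(\delta)\ge c\min\{1,\delta\log d\}\qquad\text{for all }\delta>0. \tag{3.2}$$

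COROLLARY 1. *Under Assumption 1, let $\mathcal F$ consist of the sets of size at most r, where 1 ≤ r < p, and let κ ≥ 1. Consider rules for which*

$$Y\succeq0,\qquad \mathsf E(Y\mid U_k)\succeq C_k\quad(1\le k\le p),\qquad \mathsf EY\preceq\kappa\,C_\emptyset.$$

*Stable rules of this kind exist on $\mathcal S_d(M)$ for every M if and only if κ ≥ p/r. In particular, for large M, no stable positive semidefinite rule reproduces $C_1,\dots,C_p$, even when r = p − 1.*

Suppose that the first stage is known only to be accurate to within δ. By (3.2), a proxy that improves on convex averaging cannot be guaranteed to better than order min{1, δ log d}. When $d=\exp(n^\zeta)$, the additional factor is a power of n.

The mechanism is as follows. Assets lie on a product of trees and load on the shocks of their ancestors. The regressions in $\mathcal F$ reveal the trees but not the direction of ancestry, and the output of a stable rule inherits this symmetry. A symmetric positive matrix function obeys a trace inequality that the true Σ₀ need not obey. A similar logarithm arises in the distributed orientation of trees (Barenboim and Elkin, 2010).

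The next result shows that the obstruction is high-dimensional. It needs no sparsity.

PROPOSITION 1. *Let U be uniform. For each bounded additive S, equation (2.3) has a unique bounded additive solution. For any two inputs, the functions Y = g(A) and Y′ = g(A′) satisfy*

$$\sup_u\|Y-Y'\|_F\le4p\,\epsilon^{-2}\sup_u\|S-S'\|_F. \tag{3.3}$$

*If S is given by (1.2) for a Σ₀ of size at most b satisfying Assumption 2, then*

$$(4M)^{-1}I\preceq Y(u)\preceq3MI,\qquad \mathsf E\|Y-\Sigma_0\|_F^2\le\mathsf E\|S-\Sigma_0\|_F^2. \tag{3.4}$$

*For two inputs of this kind, $b^{-1}\mathsf E\|Y-Y'\|_F^2\le12M^3\sup_u\|S-S'\|_O$.*

With b = d, the last bound shows that stability on average over the assets is always attainable under Assumption 2. Polynomial growth gives stability in operator norm.

THEOREM 2. *Suppose that Assumptions 2 and 3 hold. Let S be given by (1.2) and put $\Sigma^\dagger=\Phi^\dagger(S)$.*

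*(i) $\Sigma^\dagger(u)\succeq(8M)^{-1}I$ for all u, and $\mathsf E(\Sigma^\dagger\mid U_k)=C_k$ for all k.*

*(ii) $\mathsf E\|\Sigma^\dagger-\Sigma_0\|_F^2\le\mathsf E\|G-\Sigma_0\|_F^2$ for every additive G. If Σ₀ is additive, then $\Sigma^\dagger=\Sigma_0$.*

*(iii) There is $L=Cp^C$, with C depending only on (M,q,a), such that every bounded additive S′ with $\delta:=\sup_u\|S'-S\|_{\max}\le1/L$ satisfies*

$$\sup_u\|\Phi^\dagger(S')-\Sigma^\dagger\|_O\le\sup_u\|S'-S\|_O+L\delta.$$

COROLLARY 2. *Suppose that Assumptions 2–4 hold with fixed constants, and that $pL\tau^{1-q}\to0$. With probability tending to one, $\widehat\Sigma(u)$ is positive definite for all u. Moreover,*

$$\sup_u\|\widehat\Sigma-\Sigma^\dagger\|_O+\sup_u\|\widehat\Sigma^{-1}-(\Sigma^\dagger)^{-1}\|_O=O_P(pL\tau^{1-q}).$$

For fixed p this is the rate of Chen, Li and Linton with a bounded sparsity index. Positive definiteness of the proxy is now a conclusion. Theorem 2(iii) is deterministic, so a uniformly accurate first stage for dependent data can be used in the same way.

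## 4 Conclusion and extension

Sparsity, smoothness and bounded eigenvalues do not allow a stable positive rule to improve on convex averaging in the worst case. Adding interactions does not restore exact agreement until the full p-dimensional regression is supplied. Under polynomial growth and an independent uniform design, the univariate regressions suffice.

Several questions remain. We do not know whether log d is the exact order in (3.2). Our proof makes M very large, and the trade-off for a prescribed small M is open. The power of p in Theorem 2 has not been optimised, and an unknown dependent design is not covered there.

## Appendix A: Proofs of the main theorems

We use three lemmas, proved in Appendix B. An operator A on ℓ₂(V) is Γ-*invariant* if A(γv,γw) = A(v,w) for all γ ∈ Γ.

LEMMA 1. *Let η > 0, and let $y_T\ge0$ satisfy $\sum_{T\subset T'}y_T\le1$ for all $T'\in\mathcal F$. There exist:*

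- *a countably infinite metric space (V,ρ), whose balls of radius s ≥ 1 have at most $e^{Cs}$ points;*
- *a group Γ of isometries acting freely on V with finitely many orbits;*
- *independent random vectors $\xi_1,\dots,\xi_p$, each uniform on a finite set;*
- *bounded positive semidefinite operators $H(\xi)$, $J_T(\xi_T)$ and $P_T(\xi_T)$ on ℓ₂(V), for $T\in\mathcal F$;*

*with the following properties.*

*(a) H(v,w) = 0 whenever ρ(v,w) exceeds a fixed constant.*

*(b) $\mathsf E(H\mid\xi_T)=J_T+\eta I$, and $J_\emptyset=I$.*

*(c) $J_T$ and $P_T$ are Γ-invariant, and every diagonal entry of $J_TP_T$ equals one.*

*(d) $\sum_Ty_TP_T\preceq(1+\eta)I$.*

LEMMA 2. *Let Γ act freely on V with a finite set V₀ of orbit representatives. Put $\mathrm{tr}_\Gamma A=|V_0|^{-1}\sum_{v\in V_0}A(v,v)$. If A and B are bounded, Γ-invariant and positive semidefinite, then $\mathrm{tr}_\Gamma(AB)\ge0$.*

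LEMMA 3. *In a graph whose balls of radius 2R + 1 have at most b vertices, the leader partition separates two adjacent vertices with probability at most 2(log b)/R.*

PROOF OF THEOREM 1. Part (i) follows from Section 2.1 and the triangle inequality. We prove (ii).

*Step 1: reductions.* It suffices to treat uniform U. Indeed, let $f_T$ be the marginal densities. If Σ has regressions $C_T$ under the uniform law, then Σ/f has regressions $C_T/f_T$ under f. A rule Φ for f therefore gives the rule $C\mapsto f\cdot\Phi((C_T/f_T)_T)$ for the uniform law. This preserves (2.1), and changes M and δ only by constants.

The set $\Theta(\mathcal F)$ is closed, convex and closed downwards. Separating θ from it and normalising, we obtain y ≥ 0 and η > 0 with

$$\max_{T'\in\mathcal F}\sum_{T\subset T'}y_T=1,\qquad \sum_Ty_T\theta_T>(1+\eta)(1+2\eta). \tag{A.1}$$

Apply Lemma 1 with these y and η.

*Step 2: finite models.* For each k, divide [0,1] into equal intervals, one for each value of $\xi_k$. This makes $\xi_k$ a function of $u_k$. Let $\beta_k\ge0$ be smooth, vanish near the endpoints of these intervals, and have average one on each. Write $\beta_T(u)=\prod_{k\in T}\beta_k(u_k)$ and $\beta=\beta_{\{1,\dots,p\}}$.

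Fix o ∈ V. For a small c₀ > 0 and large d, put $s=\lfloor c_0\log d\rfloor$ and choose a set $V_d\subset V$ of d points containing the ball B(o,2s). Let D be the diagonal matrix with entries $\phi(v)=(1-\rho(o,v)/s)_+$. On the index set $V_d$, define

$$\Sigma^{(d)}(u)=\eta I+\beta(u)\,D\,H(\xi(u))\,D.$$

Its eigenvalues are at least η. Its norm, derivatives and row sparsity are bounded independently of d, by Lemma 1(a). Choose M so that $\mathcal S_d(M)$ contains the segment between any two relabellings of $\Sigma^{(d)}$. By Lemma 1(b), the regressions of $\Sigma^{(d)}$ are

$$C_T(u)=\eta I+\beta_T(u)\,D(J_T+\eta I)D. \tag{A.2}$$

In particular $C_\emptyset\preceq(1+2\eta)I$.

*Step 3: the inputs are almost invariant.* Fix γ ∈ Γ. For large d it maps B(o,s) into $V_d$. Extend this injection to a permutation π of $V_d$, and define relabelling by (πA)(πv,πw) = A(v,w).

Since $J_T$ is invariant, $\pi C_T$ is given by (A.2) with φ replaced by φ∘γ⁻¹. These two functions differ by at most ρ(o,γo)/s. Hence, for a constant $c_\gamma$,

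$$\max_{T\in\mathcal F}\sup_u\|\pi C_T(u)-C_T(u)\|_O\le c_\gamma/\log d. \tag{A.3}$$

*Step 4: the outputs are almost invariant.* Suppose that (ii) fails for this M. Then, along a sequence d → ∞, there are rules retaining θ and numbers $\delta_d>0$ such that

$$\omega(\delta_d)/\min\{1,\delta_d\log d\}\to0.$$

Replace each rule by the average of $C\mapsto\sigma^{-1}\Phi(\sigma C)$ over all permutations σ. This preserves (2.1), does not increase ω, and gives Φ(πC) = πΦ(C).

Let $Y_d=\Phi(C)$, with C as in (A.2). Divide the segment from $\Sigma^{(d)}$ to $\pi\Sigma^{(d)}$ into pieces over which the regressions change by at most $\delta_d$. By (A.3), for fixed v, w and γ,

$$\mathsf E\,|Y_d(U)(\gamma v,\gamma w)-Y_d(U)(v,w)|\le\Big(1+\frac{c_\gamma}{\delta_d\log d}\Big)\omega(\delta_d)\to0. \tag{A.4}$$

*Step 5: passage to the limit.* Extend the matrices $\mathsf E(Y_d\mid\xi)$ by zero to V. They are positive semidefinite, and their mean is at most (1 + 2η)I. Since ξ takes a fixed finite number of equally likely values, their operator norms are bounded uniformly in d.

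A subsequence therefore converges entrywise to bounded positive semidefinite operators Y(ξ). These are Γ-invariant by (A.4). Now φ → 1 pointwise and $\mathsf E(\beta_T\mid\xi_T)=1$. Testing (2.1) on finitely supported vectors gives

$$\mathsf EY\preceq(1+2\eta)I,\qquad \mathsf E(Y\mid\xi_T)\succeq\theta_TJ_T.$$

Use Lemma 1(c,d), Lemma 2, and the fact that $P_T$ depends only on $\xi_T$:

$$\begin{aligned}\sum_Ty_T\theta_T&=\sum_Ty_T\,\mathsf E\,\mathrm{tr}_\Gamma(\theta_TJ_TP_T)\le\mathsf E\,\mathrm{tr}_\Gamma\Big(Y\sum_Ty_TP_T\Big)\\&\le(1+\eta)\,\mathsf E\,\mathrm{tr}_\Gamma Y\le(1+\eta)(1+2\eta).\end{aligned}$$

This contradicts (A.1). □

PROOF OF COROLLARY 1. The function Y/κ retains $\theta_{\{k\}}=1/\kappa$, with all other coordinates zero. Membership of $\Theta(\mathcal F)$ requires $p/\kappa\le\sum_Tw_T|T|\le r$, so Theorem 1(ii) gives necessity. For sufficiency, take p/r times the equally weighted average of the $C_T$ with |T| = r. □

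PROOF OF PROPOSITION 1. Let $\|F\|_2^2=\mathsf E\|F(U)\|_F^2$. The map $\Pi F=\sum_k\mathsf E(F\mid U_k)-(p-1)\mathsf EF$ is the orthogonal projection onto additive functions.

The map χ is the Frobenius projection onto a closed convex set of matrices. Consequently A ↦ A − g(A) is (1 − ε)-Lipschitz, g is 1-Lipschitz, and

$$\langle A-A',g(A)-g(A')\rangle\ge\max\{\epsilon\|A-A'\|_F^2,\ \|g(A)-g(A')\|_F^2\}. \tag{A.5}$$

*Existence and stability.* The map A ↦ S + Π{A − g(A)} is a contraction on additive L² functions. Its fixed point is the unique solution of Πg(A) = S, and $\|A-A'\|_2\le\|S-S'\|_2/\epsilon$.

Write $A=a_k(U_k)+B_k$, where $a_k=\mathsf E(A\mid U_k)$. Then $B_k$ has mean zero and is independent of $U_k$, and (2.3) reads

$$\mathsf E\,g(a_k(x)+B_k)=\mathsf E(S\mid U_k=x).$$

The same contraction argument solves this for $a_k(x)$ at every x. This fixes a bounded version of $A=\sum_ka_k-(p-1)\mathsf EA$. With $\Delta=\sup_u\|S-S'\|_F$, inequality (A.5) gives

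$$\epsilon\|a_k(x)-a_k'(x)\|_F\le\Delta+\|B_k-B_k'\|_2\le2\Delta/\epsilon.$$

Since $\mathsf EA=\mathsf Ea_k$, this proves (3.3).

*Eigenvalue bounds.* Let $\sigma\in[1/M,M]$. Considering α < 0, 0 ≤ α ≤ 2M and α > 2M separately shows that

$$\alpha\{(1-\epsilon)\chi(\alpha)-\sigma\}\ge|\alpha|/(2M)-3M^2.$$

Working in an eigenbasis of A, we obtain

$$\langle A,g(A)-\Sigma_0\rangle\ge\epsilon\|A\|_F^2+\|A\|_*/(2M)-3M^2b. \tag{A.6}$$

The left side has mean zero, because Πg(A) = ΠΣ₀. Thus $\mathsf E\|A\|_*\le6M^3b$ and $\mathsf E\|B_k\|_*\le12M^3b$.

Now condition on $U_k=x$. By (2.3), the conditional mean of the left side of (A.6) equals

$$\mathsf E\{\langle B_k,g(A)-\Sigma_0\rangle\mid U_k=x\}\le2M\,\mathsf E\|B_k\|_*+\epsilon\|B_k\|_2^2.$$

The conditional mean of the right side is at least $\epsilon\|B_k\|_2^2+\|a_k(x)\|_*/(2M)-3M^2b$. Hence $\|a_k(x)\|_*\le54M^5b$, and so $\epsilon\|A(u)\|_O\le1/(8M)$. The eigenvalue bounds in (3.4) follow from Y = (1 − ε)χ(A) + εA.

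*Mean-square bounds.* We have g(Σ₀) = Σ₀, and Y − Σ₀ is orthogonal to additive functions. By (A.5),

$$\|Y-\Sigma_0\|_2^2\le\mathsf E\langle A-\Sigma_0,Y-\Sigma_0\rangle=\mathsf E\langle S-\Sigma_0,Y-\Sigma_0\rangle.$$

Cauchy–Schwarz completes (3.4). In the same way,

$$\|Y-Y'\|_2^2\le\mathsf E\langle A-A',S-S'\rangle\le12M^3b\sup_u\|S-S'\|_O.\qquad\square$$

PROOF OF THEOREM 2. Put $s_{ij}=\sup_u|S_{ij}(u)|\le2p\bar\sigma_{ij}$. Then $\sum_js_{ij}^q\le2pM$ and $\sum_js_{ij}\le2pM^2$. Let $G^*$ be the graph $\{\bar\sigma_{ij}\ge\nu/(4p)\}$. By (2.4) and Assumption 3(ii), its balls of radius 6R have at most b vertices.

The graph $G^*$ contains every graph drawn in Stage 2 from S, or from an S′ with δ ≤ ν/2. The block containing i lies within distance 4R of i, so all blocks have size at most b.

(i) Each correction has zero univariate regressions, so $\mathsf E(\Sigma^\dagger\mid U_k)=C_k$. Write

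$$\Sigma^\dagger=\mathsf E_{\rm part}\bigoplus_B\{S_B+Z(S_B)\}+\mathsf E_{\rm part}\Big(S-\bigoplus_BS_B\Big).$$

The first term is at least I/(4M), by (3.4). The (i,j) entry of the second is $S_{ij}$ times the probability that i and j are separated. Pairs with $s_{ij}>2\nu$ are always adjacent. By Lemma 3 and (2.4), the absolute row sums of the second term are therefore at most

$$2pM(2\nu)^{1-q}+4pM^2(\log b)/R\le1/(8M).$$

This proves (i).

(ii) For each partition, apply (3.4) within the blocks. The remaining entries equal those of S. Averaging over partitions and using convexity gives $\|\Sigma^\dagger-\Sigma_0\|_2\le\|S-\Sigma_0\|_2$, and S = ΠΣ₀ is the best additive approximation. If Σ₀ is additive, its principal submatrices solve (2.3), and every correction vanishes.

(iii) Take δ ≤ ν/2, and use the same level, radius and ordering for S and S′. The block containing i is determined by the edges inside the $G^*$-ball of radius 6R about i. Each such edge differs between the two graphs with probability at most δ/ν. So the two blocks B and B′ containing i differ with probability at most b²δ/ν.

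For every index set B of size at most b, Proposition 1 gives

$$\|Z(S_B)\|_F\le5pM\sqrt b,\qquad \|Z(S_B)-Z(S'_B)\|_F\le5p\,\epsilon^{-2}b\,\delta.$$

The difference between the two averaged corrections thus has absolute row sums at most

$$(10pMb^3/\nu+5p\,\epsilon^{-2}b^{3/2})\,\delta.$$

It is symmetric, so this also bounds its operator norm. By (2.4), each of 1/ν, R, b and 1/ε is at most a constant times a power of p. This proves (iii). □

PROOF OF COROLLARY 2. The first-stage bias is O(h²) uniformly. The stochastic error is linear on each subinterval, so it is largest at an endpoint. There are O(d²p/h) endpoint values. Each is a centred average of independent variables whose m-th absolute moments are at most $m!\,C^mh^{1-m}$. Bernstein's inequality and a union bound give a uniform entrywise error of at most Cτ, with probability tending to one.

On this event, soft thresholding leaves an error of at most $C\min(\bar\sigma_{ij},\tau)$ in entry (i,j). Hence

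$$\sup_u\|\widetilde S-S\|_{\max}\le Cp\tau,\qquad \sup_u\|\widetilde S-S\|_O\le Cp\tau^{1-q}.$$

Theorem 2(iii) gives the first rate. Once the error is below 1/(16M), Theorem 2(i) gives $\widehat\Sigma\succeq I/(16M)$. The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ gives the second rate. □

## Appendix B: Proofs of the technical lemmas

PROOF OF LEMMA 1. We use two classical facts.

- The adjacency operator of the 4-regular tree has norm 2√3 (Kesten, 1959).
- Free groups are residually finite: any finite set of non-identity elements is avoided by some normal subgroup of finite index.

*Step 1: coloured trees.* For each $Q\subset\{1,\dots,p\}$ outside $\mathcal F$, take the Cayley tree of the free group on two generators. Replace each edge, directed by its generator, by a path of |Q| edges coloured by the elements of Q in increasing order. Call the result $\mathcal T_Q$. The group acts on it freely, preserves colours and has finitely many orbits.

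Kesten's bound gives $\sum_{v\sim w}\{x(v)-x(w)\}^2\ge(4-2\sqrt3)\|x\|^2$ on the original tree, where the sum is over edges. Cauchy–Schwarz along the inserted paths then gives

$$\|x\|^2\le C\sum_{v\sim w}\{x(v)-x(w)\}^2,\qquad x\in\ell_2(\mathcal T_Q). \tag{B.1}$$

If $T\in\mathcal F$, then Q ⊄ T, so every inserted path has a colour outside T. The edges with colours in T therefore form components of diameter at most 2p. Let $P_T^Q$ be the orthogonal projection that averages over these components, counting isolated vertices as components. We claim that

$$T_1\cup\dots\cup T_j=Q\quad\Longrightarrow\quad\|P^Q_{T_1}\cdots P^Q_{T_j}\|_O<1. \tag{B.2}$$

Otherwise there are unit vectors $x_n$ whose images have norm tending to one. Applying Pythagoras successively from the right gives $\|x_n-P^Q_{T_i}x_n\|\to0$ for every i. Each edge has its colour in some $T_i$, and $P^Q_{T_i}x_n$ is constant across such an edge. As degrees are bounded, the right side of (B.1) tends to zero, a contradiction.

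*Step 2: tensor powers.* Let V be the product of N copies of each $\mathcal T_Q$, with m factors in all. Let ρ be the maximum of the coordinate distances. Its balls grow at most exponentially.

A T-*cell* is a product of T-coloured components. Let $P_T^0$ be the tensor product of the projections in Step 1, so that it averages over T-cells. Let $J_T^0(v,w)$ be the indicator that v and w share a T-cell. Both operators are bounded and positive semidefinite, $J_\emptyset^0=I$, and $J_T^0P_T^0$ has unit diagonal.

Expand the j-th power of $W=\sum_Ty_TP_T^0$. The words $(T_1,\dots,T_j)$ whose union lies in $\mathcal F$ have total weight at most

$$\sum_{T'\in\mathcal F}\Big(\sum_{T\subset T'}y_T\Big)^j\le|\mathcal F|.$$

By (B.2), every other word has norm at most $\lambda_j^N$, where $\lambda_j<1$ does not depend on N. Since W is self-adjoint,

$$\|W\|_O^j\le|\mathcal F|+\Big(\sum_Ty_T\Big)^j\lambda_j^N.$$

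Choose j and then N large enough that $\|W\|_O\le1+\eta$.

*Step 3: a moving average over ancestors.* We use the standard kernel that shows trees to have property A in the sense of Yu (2000). Fix an end of each factor. For v ∈ V, let An(v) be the product, over the factors, of the first ℓ vertices on the ray from the coordinate of v to that end. Define

$$K_0(v,w)=\ell^{-m}\,|\mathrm{An}(v)\cap\mathrm{An}(w)|.$$

This is a Gram matrix, and it vanishes when ρ(v,w) > 2ℓ. For ℓ > 2p, it lies between $(1-2p/\ell)^m$ and 1 whenever ρ(v,w) ≤ 2p.

Obtain K from K₀ by setting all entries with ρ(v,w) ≤ 2p equal to one. The number of these entries per row is bounded independently of ℓ. So for large ℓ we have $\|K-K_0\|_O\le\eta$, and hence K + ηI ⪰ 0.

*Step 4: signs.* Choose a normal subgroup Γ₀ of finite index with no non-identity element of word length at most 2ℓ + 2. By normality, each non-identity element of Γ₀ moves every vertex of every $\mathcal T_Q$ by more than 2ℓ. Let $\Gamma=\Gamma_0^m$ act coordinatewise on V. The action is free and isometric, with finitely many orbits.

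In each factor, assign an independent uniform sign to each Γ₀-orbit of edges. Let $\xi_k$ be the finite vector of signs of colour k. Let z(v,w) be the product of the signs along the geodesics from v to w in all the factors. It is Γ-invariant. Since the factors are trees, z(v,w) = z(o,v)z(o,w) for any fixed o. Entrywise multiplication by z, written z ⊙, is therefore conjugation by a diagonal orthogonal operator. Put

$$H=z\odot K+\eta I,\qquad J_T=z\odot J_T^0,\qquad P_T=z\odot P_T^0.$$

These operators are bounded and positive semidefinite, and (a), (c) and (d) follow. Geodesics within a T-cell use only colours in T, so $J_T$ and $P_T$ depend only on $\xi_T$.

Finally, if ρ(v,w) ≤ 2ℓ, the signs appearing in z(v,w) are distinct random variables. Hence $\mathsf E\{z(v,w)\mid\xi_T\}$ equals z(v,w) when v and w share a T-cell, and is zero otherwise. Since K = 1 within T-cells, (b) follows. □

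PROOF OF LEMMA 2. For bounded invariant A and B,

$$|V_0|\,\mathrm{tr}_\Gamma(AB)=\sum_{v,w\in V_0}\sum_{\gamma\in\Gamma}A(v,\gamma w)B(\gamma w,v).$$

The sum converges absolutely by Cauchy–Schwarz. Invariance and the substitution γ ↦ γ⁻¹ give $\mathrm{tr}_\Gamma(AB)=\mathrm{tr}_\Gamma(BA)$. The square root of a positive semidefinite invariant operator is invariant. Therefore $\mathrm{tr}_\Gamma(AB)=\mathrm{tr}_\Gamma(B^{1/2}AB^{1/2})\ge0$. □

PROOF OF LEMMA 3. The argument is that of Fakcharoenphol, Rao and Talwar (2004). Let i and j be adjacent, and let $n_l$ be the size of the ball B(i,l). They have the same leader if the first vertex of B(i,l + 1) lies in B(i,l − 1). Given l, they are thus separated with probability at most

$$1-n_{l-1}/n_{l+1}\le\log(n_{l+1}/n_{l-1}).$$

The sum over l = R + 1,…,2R telescopes to at most 2 log b. □
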